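# Exact Partitioned Local Depths in the Plane: Near-Quadratic Local Foci, and Strong Ties via Halving Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioned local depths (PaLD) finds communities by comparing distances within all triplets of points and keeping the pairs whose cohesion reaches a universal threshold. These pairs are called strong ties. We show that for $n$ distinct points in the Euclidean plane, the exact strong ties can be found without visiting the triplets or forming the cohesion matrix. We count real arithmetic operations and treat equal distances exactly. We compute all local focus sizes, all local depths and the threshold in $O(n^2\log^2 n)$ time, and all strong ties in $O(n^{11/5+\varepsilon})$ expected time. We also reduce the cost of a deterministic sweep to the halving line problem. Assuming the almost-linear bound on halving lines recently announced by Gu, the sweep finds all strong ties in $n^{2+o(1)}$ time. The exponent 2 is optimal, because there can be $\Omega(n^2)$ strong ties. Without that assumption, the sweep still moves only $O(n^2)$ words, given a fast memory of size $\Theta(n\log n)$.

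## 1 Introduction.

PaLD turns a set of points into a network without asking for a neighborhood size or a distance cutoff [4]. Each pair of points defines a local focus, and the focus sizes determine a cohesion value for every ordered pair. Two points are strongly tied if their cohesion in both directions reaches a threshold computed from the data. The connected components of the strong ties are the communities.

The cost of this analysis limits its use. Devarakonda and Ballard [8] organize it like classical matrix multiplication, with $\Theta(n^3)$ operations and $\Theta(n^3/\sqrt M)$ words moved through a fast memory of size $M$. They show that this data movement is optimal for three-nested-loops algorithms. Baron, Darling, Davis and Pettit [2, §3.4] remark that the communities appear to need cubic time, since they are read from the cohesion matrix.

Our goal is to find the true cost of the strong ties for points in the plane, such as locations on a map or a two-dimensional embedding. We prove the following bounds, for every fixed $\varepsilon>0$.

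| Exact output, planar input | Time | Assumption | Where |
|---|---|---|---|
| Focus sizes, local depths, threshold | $O(n^2\log^2 n)$ | none | Theorem 4.5 |
| Strong ties and communities | $O(n^{11/5+\varepsilon})$ expected | none | Theorem 4.8 |
| Strong ties and communities | $n^{2+o(1)}$ | Gu's announced bound [14] | Theorem 4.7 |
| Listing the strong ties | $\Omega(n^2)$ in the worst case | none | Proposition 4.1 |

The exponent $11/5$ is already below the exponent $9/4$ of the fastest matrix multiplication [17]. It is also below what range searching gives directly. One row of either pass of PaLD is a batch of $n$ halfplane queries on $n$ points. The standard cost of such a batch is about $n^{4/3}$ [7], for a total of about $n^{7/3}$.

We avoid that cost in each pass. In the first pass, we split every half of a focus into a circular sector and a triangle of fixed shape. One rotating sweep then counts the points in all the triangles. In the second pass, we use the fact that cohesion with a point $x$ is nonincreasing along every ray from $x$. It is therefore enough to trace the one curve around $x$ on which cohesion crosses the threshold.

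The main task is to bound the complexity of this curve. It is a weighted level in an arrangement of segments and circular arcs. Almost-linear bounds for lines do not extend to general curves, and fail even for pseudolines [21]. We show that the particular shape of a focus lets us replace the arcs and segments by straight lines, while increasing the total weight by only a constant factor.

Section 2 gives the definitions and the results we cite. Section 3 presents the algorithms, Section 4 analyzes their computation and communication, and Section 5 parallelizes the two deterministic ones. The bounds in the table do not cover the numerical values of all cohesion entries. Appendix A computes those in $O(n^{7/3+\varepsilon})$ time in the plane, and in subcubic time in every fixed dimension.

## 2 Background.

Let $\mathcal S$ be a set of $n\ge3$ distinct points, with Euclidean distances $d_{xy}$. For $x\ne y$, the *local focus* consists of the $z\in\mathcal S$ with $\min(d_{xz},d_{yz})\le d_{xy}$. Its size is $u_{xy}$. A point of the focus supports the nearer of $x$ and $y$, and it divides its support equally when the two distances agree [4]. Define the regions

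$$K_{xy}=\{z: d_{xz}\le d_{xy},\ d_{xz}\le d_{yz}\},\qquad K^\circ_{xy}=\{z: d_{xz}\le d_{xy},\ d_{xz}< d_{yz}\}.$$

Let $\chi_{xy}$ be the mean of their indicator functions, and let $h_{xy}=\sum_{z\in\mathcal S}\chi_{xy}(z)$. The focus sizes, *cohesion* values and *local depths* are

$$u_{xy}=h_{xy}+h_{yx},\qquad c_{xz}=\frac1{n-1}\sum_{y\ne x}\frac{\chi_{xy}(z)}{u_{xy}},\qquad \ell_x=\frac1{n-1}\sum_{y\ne x}\frac{h_{xy}}{u_{xy}}. \tag{2.1}$$

Distinct points $x,z$ form a *strong tie* if $\min(c_{xz},c_{zx})\ge\tau$, where $\tau=\frac1{2n}\sum_x c_{xx}$. We work with the scaled threshold

$$\theta_0=(n-1)\tau=\frac1{2n}\sum_{x}\sum_{y\ne x}\frac1{u_{xy}}\ \ge\ \frac13. \tag{2.2}$$

Arithmetic operations, square roots and comparisons on real numbers have unit cost, and a real number occupies one word. Angles are stored as direction vectors. We take coordinates as input. If the distance matrix of a planar set is given instead, three of its rows determine coordinates in $O(n)$ time.

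Earlier work on scaling PaLD optimizes the cubic computation [8], replaces it with a nearest-neighbor variant [2], or answers queries for new points after cubic preprocessing [12]. For arbitrary dissimilarities, the triplet comparisons resemble a (min,max) matrix product, whose best known exponent is slightly below $21/8$ [19]. The closest geometric work we know is that of Bremner and Shahsavarifar [5]. They use range searching to compute the related lens depth of one point in $O(n^{3/2+\varepsilon})$ time.

We use three standard results.

**Envelopes** [18]. Consider $k\ge2$ continuous functions, each defined on an interval, any two of which meet $O(1)$ times. Their upper envelope has $O(k\log k)$ pieces, and so does their lower envelope.

**Crossing lemma** [1]. A straight-line drawing of a simple graph with $m$ vertices and $e\ge4m$ edges has $\Omega(e^3/m^2)$ crossing pairs of edges.

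**Range searching** [16]. Fix $q\ge 2$ and $\varepsilon>0$. Given $a$ open or closed halfspaces and $b$ weighted points in $\mathbb R^q$, the weights in all the halfspaces can be computed in time

$$O\Big(\big((ab)^{q/(q+1)}+a+b\big)(a+b)^\varepsilon\Big). \tag{2.3}$$

The same bound holds if every point has a real key and every query also imposes an upper or lower limit on the key. To see this, build a balanced tree on the keys and send each query to $O(1)$ nodes at each depth. For $\beta\ge1/2$, the Cauchy–Schwarz inequality gives $\sum_\nu(a_\nu b_\nu)^\beta\le(\sum_\nu a_\nu)^\beta(\sum_\nu b_\nu)^\beta$. So each depth costs at most (2.3), and the number of depths is absorbed by adjusting $\varepsilon$.

We also refer to one recent result. An arrangement of nonvertical lines is *simple* if no two lines are parallel and no three are concurrent. A vertex is *halving* if equally many lines pass above and below it. Let $H(N)$ be the largest number of halving vertices in a simple arrangement of at most $N$ lines. By duality, this is the largest number of halving lines of at most $N$ points. Dey [9] proved $H(N)=O(N^{4/3})$. Gu [14] has announced

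$$H(N)\le N^{1+o(1)}. \tag{H}$$

We take this statement from its quotation in [21] and have not checked its proof. Every result below that uses (H) says so.

## 3 Planar Algorithm Design.

### 3.1 Local Focus Algorithm.

Let $A_{xy}$ be the closed cone with apex $x$, axis $y-x$ and half-angle $\pi/3$. This angle is familiar from the construction of proximity graphs [20]. Here it separates the two conditions that define $K_{xy}$.

**Lemma 3.1.** *Outside $A_{xy}$, both $K_{xy}$ and $K^\circ_{xy}$ coincide with the disk $\{z:d_{xz}\le d_{xy}\}$. Inside $A_{xy}$, the region $K_{xy}$ is the closed triangle cut off by the bisector of $x$ and $y$, and $K^\circ_{xy}$ is that triangle without its side on the bisector.*

*Proof.* Let $z\ne x$, and let $\varphi$ be the angle between $z-x$ and $y-x$. Then $d_{xz}\le d_{yz}$ is equivalent to $d_{xz}\cos\varphi\le d_{xy}/2$, and the strict inequalities are also equivalent. Outside the cone we have $\cos\varphi<1/2$, so $d_{xz}\le d_{xy}$ implies the strict inequality. Inside the cone we have $\cos\varphi\ge1/2$, so $d_{xz}\cos\varphi\le d_{xy}/2$ implies $d_{xz}\le d_{xy}$. ∎

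For a unit vector $e$, with $e^\perp$ its rotation by $\pi/2$, define

$$f_0(z)=\langle z,e^\perp\rangle,\qquad f_3(z)=\langle z,e\rangle,\qquad f_1=\sqrt3 f_3-f_0,\qquad f_2=\sqrt3f_3+f_0.$$

Take $e=(y-x)/d_{xy}$. The points of $\mathcal S$ outside the closed triangle form the union of

$$N_1=\{z: f_1(z)<f_1(x)\},\quad N_2=\{z: f_2(z)<f_2(x)\},\quad N_3=\{z: f_3(z)>f_3(x)+d_{xy}/2\}.$$

For $K^\circ_{xy}$, replace $>$ by $\ge$ in $N_3$. In both cases $N_1\cap N_2\cap N_3$ is empty, because $f_1+f_2=2\sqrt3f_3$. The number of points in the triangle is therefore

$$n-\sum_i|N_i|+\sum_{i<j}|N_i\cap N_j|. \tag{3.1}$$

Each $N_i$ is a prefix or suffix of $\mathcal S$ sorted by $f_i$, however equal values are ordered. We maintain these orders as $e$ rotates, as in the circular sequences of Goodman and Pollack [13].

> **Algorithm 1 (Local focus).**
> 1. For each $x$, insert the other points, in order of distance from $x$, into a search tree ordered by angle around $x$. Once all points within distance $d_{xy}$ are present, set $h_{xy}$ to the number of them outside $A_{xy}$.
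> 2. Rotate $e$ through a full turn, keeping four lists of $\mathcal S$ sorted by $f_0,\dots,f_3$.
> 3. Whenever $x$ and $y$ swap in the list for $f_0$, with $e$ pointing from $x$ to $y$, evaluate (3.1) for both triangles. Add the mean of the two counts to $h_{xy}$.
> 4. Obtain all $u_{xy}$, all $\ell_x$ and $\theta_0$ from (2.1) and (2.2).

### 3.2 Level Algorithm.

Fix $x$ and move it to the origin. Given $\theta>0$, we must decide for each $z\ne x$ whether $F(z)=(n-1)c_{xz}$ is at least $\theta$. Write $\varphi_z$ for the polar angle of $z$, and let $v_z=1/|z|$. Then

$$z\in K_{xy}\iff v_z\ge\frac{\max\{1,\ 2\cos(\varphi_z-\varphi_y)\}}{|y|}.$$

**Weights.** Each of the $2(n-1)$ regions $K_{xy},K^\circ_{xy}$ has weight $1/(2u_{xy})\ge1/(2n)$ in $F$. Split a region of weight $w$ into $\lceil nw\rceil$ equal copies. This gives $m$ regions with weights

$$\tfrac1{2n}\le w_i\le\tfrac1n.$$

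Let $W=\sum_iw_i$. The $k$th nearest neighbor $y$ of $x$ has $u_{xy}\ge k+1$. Hence $W\le\ln n$ and $nW\le m\le2n\ln n$.

**Curves.** We resolve equal distances with a symbolic perturbation [10] that keeps all the regions similar to one another. Take positive infinitesimals $\eta\gg\eta_1\gg\dots\gg\eta_m$, and set $\kappa=2(1+2\eta)$ and $\alpha=\arccos(1/\kappa)$. If region $i$ comes from $y$, set $\varphi_i=\varphi_y$ and

$$a_i=\frac{1+\eta_i}{|y|}\cdot\begin{cases}1-3\eta&\text{for a copy of }K_{xy},\\ 1-\eta&\text{for a copy of }K^\circ_{xy}.\end{cases}$$

Define a sinusoid $s_i$ and a *curve* $g_i$ by

$$s_i(\varphi)=\kappa a_i\cos(\varphi-\varphi_i),\qquad g_i(\varphi)=\max\{a_i,s_i(\varphi)\}.$$

In both cases $a_i<1/|y|$. We have $\kappa a_i<2/|y|$ in the first case and $\kappa a_i>2/|y|$ in the second. So a data point $z$ lies in region $i$ exactly when $g_i(\varphi_z)\le v_z$, and

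$$F(z)=\sum_{i:\ g_i(\varphi_z)\le v_z}w_i. \tag{3.2}$$

Say that indices $i\ne j$ *meet* at an angle if one of $a_i,s_i$ and one of $a_j,s_j$ take the same positive value there. The perturbation ensures three properties:

- The $a_i$ are distinct.
- No pair meets at an angle $\varphi_z$, at an angle $\varphi_k\pm\alpha$, or at an odd multiple of $\pi/4$.
- No two different pairs meet at the same angle.

Indeed, a pair with $a_i\ne a_j$ meets at $O(1)$ angles, and a meeting at a prescribed angle leaves only finitely many choices for either scale once the other is fixed. The bad parameters thus form a semialgebraic set of measure zero, which the nested infinitesimals avoid. Each test below involves $O(1)$ curves and takes constant time. In the analysis we replace the infinitesimals by sufficiently small reals.

**Levels.** We treat four quadrants of angles separately. After a rotation, the quadrant is $[-\pi/4,\pi/4]$. A *vertex* is a point over the quadrant where two curves intersect. There are $O(m^2)$ vertices, and each is a transversal crossing of exactly two curves. The *level* of $\theta\in(0,W]$ is the continuous function

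$$Q_\theta(\varphi)=\min\Big\{v:\sum_{i:\ g_i(\varphi)\le v}w_i\ge\theta\Big\}.$$

Set $Q_\theta=-\infty$ for $\theta\le0$ and $Q_\theta=+\infty$ for $\theta>W$. These levels need no sweep. By (3.2),

$$F(z)\ge\theta\iff v_z\ge Q_\theta(\varphi_z). \tag{3.3}$$

Let $p$ be a vertex of $g_i$ and $g_j$, and let $B_p$ be the weight of the curves strictly below $p$. Then

$$p\text{ lies on }Q_\theta\iff B_p<\theta\le B_p+w_i+w_j. \tag{3.4}$$

Let $E(\theta)$ be the number of vertices on $Q_\theta$. We trace the level with a weighted form of the sweep of Edelsbrunner and Welzl [11], implemented with kinetic tournaments [3, 6].

> **Algorithm 2 (Level),** for one point $x$ and one quadrant.
> 1. Sort the curves at the first angle. Mark the curve that carries $Q_\theta$ as *current*, those below it as *low*, and those above it as *high*. Record the total low weight.
> 2. Increase the angle, maintaining the highest low curve and the lowest high curve.
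> 3. When one of these crosses the current curve, use the two weights and the low weight to decide which of the two carries the level next. Update their marks and the low weight.
> 4. On reaching an angle $\varphi_z$, answer for $z$ by (3.3).

We run this for every $x$ with $\theta=\theta_0$. A pair is a strong tie when both of its answers are positive. A graph search then finds the communities in $O(n^2)$ time.

### 3.3 Strip Algorithm.

Without (H), the given level may be expensive to trace even though most nearby levels are cheap. We therefore enclose it between two random levels and apply range searching only in the strip between them. Let $\delta=n^{-3/5}$ and $b=\lceil n\delta\rceil$.

> **Algorithm 3 (Strip),** for one point $x$ and one quadrant.
> 1. Choose $\theta^-\in[\theta-\delta,\theta]$ and $\theta^+\in[\theta,\theta+\delta]$ uniformly. Trace both levels with Algorithm 2. Maintain the list of *middle* curves, those with $Q_{\theta^-}\le g_i\le Q_{\theta^+}$ at the present angle.
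> 2. Reject $z$ if $v_z<Q_{\theta^-}(\varphi_z)$. Accept $z$ if $v_z\ge Q_{\theta^+}(\varphi_z)$.
> 3. Cut the quadrant into *slabs*, starting a new slab after every $b$ vertices of the two levels. For each slab, record the curves that are middle somewhere in it, and the total weight of the curves that stay below $Q_{\theta^-}$ throughout it.
> 4. For each undecided $z$, compute $F(z)$ as that total weight plus the weight of the recorded regions that contain $z$. Use one batch of range queries per slab.

## 4 Sequential Algorithm Analysis.

We count operations as in Section 2. For communication we use the two-level model of [8] and count the words moved between slow memory and a fast memory of $M$ words.

### 4.1 Lower Bound.

**Proposition 4.1.** *There are planar sets of $n$ points with $\Omega(n^2)$ strong ties. Listing the strong ties therefore takes $\Omega(n^2)$ time in the worst case, and writing the list to slow memory moves $\Omega(n^2)$ words.*

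*Proof.* Put point $i$ at $(3^i,0)$ for $1\le i\le n$. For $i<j$ the focus is $\{1,\dots,j\}$, so $\theta_0=\frac1n\sum_j\frac{j-1}j<1$. Every $k>j$ is farther from both $i$ and $j$ than they are from each other. It contributes $1/k$ to each of $(n-1)c_{ij}$ and $(n-1)c_{ji}$. These values are thus at least $\ln\frac{n+1}{j+1}$, which exceeds 1 when $j+1\le n/3$. ∎

### 4.2 Level Complexity.

Fix $x$ and a quadrant. Curve $g_i$ is *rising* on $(\varphi_i-\alpha,\varphi_i)$, *falling* on $(\varphi_i,\varphi_i+\alpha)$, and *flat* where $s_i<a_i$. Angles are taken modulo $2\pi$. Two flat curves never intersect. We call a vertex *mixed* if one of its curves is flat there, and *straight* otherwise. The second name refers to the map

$$(\varphi,v)\mapsto(t,\tilde v)=(\tan\varphi,\ v/\cos\varphi). \tag{4.1}$$

It preserves vertical order and sends $s_i$ to the line $\tilde v=\kappa a_i(\cos\varphi_i+t\sin\varphi_i)$.

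We count vertices through the weight exchanged at them. For $0<\theta\le W$, distribute an amount $\theta$ among the curves from the bottom up, giving at most $w_i$ to curve $i$. Call the amount on a curve its *fill*. As the angle increases, fills change only at vertices. At a vertex $p$ of $g_i$ and $g_j$, the amount

$$T_p(\theta)=\max\big\{0,\ \min\{\theta-B_p,\ w_i,\ w_j,\ B_p+w_i+w_j-\theta\}\big\}$$

moves from the curve with the larger derivative to the curve with the smaller derivative. This formula gives $T_p(\theta)=0$ for $\theta\notin(0,W]$.

The graph of $T_p$ is a trapezoid over the interval in (3.4). Since $w_i,w_j\ge1/(2n)$,

$$\int T_p(\theta)\,d\theta=w_iw_j\ge\frac1{4n^2}. \tag{4.2}$$

If $p$ lies on $Q_\theta$, a step of $1/(4n)$ from $\theta$ toward the midpoint of that interval ends at least $1/(4n)$ from both endpoints. Thus

$$T_p\big(\theta-\tfrac1{4n}\big)+T_p\big(\theta+\tfrac1{4n}\big)\ge\tfrac1{4n}\qquad\text{for every }p\text{ on }Q_\theta. \tag{4.3}$$

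The first lemma adapts the monotonicity behind Lovász's lemma on halving lines [15].

**Lemma 4.2.** *For every $\theta$, we have $\sum_{p\ \mathrm{mixed}}T_p(\theta)\le4W$. Every level has $O(m)$ mixed vertices.*

*Proof.* The total fill of the rising curves never increases at a vertex. At a vertex $p$ of a rising and a flat curve it decreases by $T_p(\theta)$. It starts at no more than $W$. It gains at most $W$ from curves that begin to rise, since each does so at most once in the quadrant. These vertices therefore contribute at most $2W$.

Likewise, the total fill of the falling curves never decreases at a vertex. At a vertex $p$ of a flat and a falling curve it increases by $T_p(\theta)$. It ends at no more than $W$, and it loses at most $W$ to curves that become flat. These vertices also contribute at most $2W$.

By (4.3), a level has at most $32nW\le32m$ mixed vertices. ∎

The next lemma is the reduction to straight lines.

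**Lemma 4.3.** *There is an absolute constant $C$ such that, for every $\theta$,*

$$\sum_{p\ \mathrm{straight}}T_p(\theta)\le\frac{H(Cm^4\log n)}{m^4}+O(1).$$

*Proof.* We may assume $0<\theta\le W$. Let $Q=Q_\theta$, and let $P$ be the set of straight vertices on $Q$. Other straight vertices contribute nothing.

*Step 1: extend the sinusoids.* Let $Z(\varphi)$ be the total fill of the flat curves. It changes at mixed vertices, and when a curve becomes or stops being flat. The latter happens at most twice per curve. By Lemma 4.2, the total variation of $Z$ is at most $6W$.

Let $Y(\varphi)$ be the total weight of the indices $i$ such that $g_i$ is flat at $\varphi$ and $s_i(\varphi)<Q(\varphi)$. Every curve satisfies $|(\log g_j)'|\le\tan\alpha$ wherever it is differentiable. The same holds for $Q$, which is continuous and consists of pieces of the curves. In contrast, where $g_i$ is flat and $s_i>0$,

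$$|(\log s_i)'|=|\tan(\varphi-\varphi_i)|>\tan\alpha.$$

These angles form at most two intervals, and $\log s_i-\log Q$ is strictly monotone on each. Where $s_i\le0$ we have $s_i<Q$. So the contribution of $i$ to $Y$ changes at most twice because $s_i$ crosses $Q$, and at most twice because $g_i$ becomes or stops being flat. The total variation of $Y$ is at most $4W$.

Define $D=\theta-Z+Y$. This is a step function with $O(m^2)$ jumps and total variation at most $10W$. By general position, it is constant near the angle $\varphi_p$ of each $p\in P$.

Let $B'_p$ be the weight of all the sinusoids strictly below $p\in P$. By (3.4), flat curves below $p$ are completely filled, and flat curves above $p$ have no fill. Hence $B'_p=B_p-Z(\varphi_p)+Y(\varphi_p)$, that is,

$$D(\varphi_p)-B'_p=\theta-B_p. \tag{4.4}$$

*Step 2: make the threshold constant.* Apply (4.1), so that the sinusoids become $m$ weighted lines. For each jump $\Delta$ of $D$, add a nearly vertical line of weight $|\Delta|$ at the abscissa of the jump. Give it positive slope if $\Delta>0$ and negative slope otherwise. Make it steep enough to pass below all points of $P$ on one side of the jump and above all points of $P$ on the other.

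Let $\theta^*$ be the initial value of $D$ plus the sum of its upward jumps. The added lines below $p$ are those of the later upward jumps and the earlier downward jumps. Their weight is $\theta^*-D(\varphi_p)$. If $B^*_p$ is the weight of all lines strictly below $p$, then (4.4) gives

$$\theta^*-B^*_p=\theta-B_p\qquad(p\in P). \tag{4.5}$$

There are now $m'=O(m^2)$ lines, of total weight at most $11W$. Exactly two of them pass through each $p\in P$.

*Step 3: remove the weights.* Let $L=m^4$. Replace each line of weight $w$ by $\lceil Lw\rceil$ very close parallel copies, and perturb slightly to obtain a simple arrangement. It has $N\le11LW+m'=O(m^4\log n)$ lines.

A vertex $p\in P$ of lines $i$ and $j$ becomes a grid of $I\times J$ vertices, where $I=\lceil Lw_i\rceil$ and $J=\lceil Lw_j\rceil$. Let $\beta_p$ be the number of copies of other lines below this grid, so $0\le\beta_p-LB^*_p\le m'$. Number the copies of each line from the bottom, starting at 0. The crossing of copies $r$ and $r'$ has $\beta_p+r+r'$ lines below it.

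Put $k=\lfloor L\theta^*\rfloor$ and $k_p=k-\beta_p$. By (4.5), the number of grid vertices with exactly $k$ lines below them is

$$\max\big\{0,\ \min\{k_p+1,\ I,\ J,\ I+J-1-k_p\}\big\}\ \ge\ L\,T_p(\theta)-m'-1.$$

Adding at most $N$ lines, all above or all below every vertex, makes every vertex with $k$ lines below it a halving vertex. So there are at most $H(2N)$ such vertices. Summing over the at most $m^2$ points of $P$ gives $L\sum_{p\in P}T_p(\theta)\le H(2N)+O(m^4)$. ∎

For the strip algorithm we need a bound on the average level that does not use (H). Its proof is a weighted version of Dey's argument with concave chains [9].

**Lemma 4.4.** *Over any interval $\Theta$ of length $\delta\ge1/n$, the mean of $E(\theta)$ is $O\big(m+m^{4/3}(n\delta)^{-1/3}\big)$.*

*Proof.* Mixed vertices contribute $O(m)$ by Lemma 4.2. Let $V$ be the set of straight vertices that lie on $Q_\theta$ for some $\theta\in\Theta$. By (3.4), they contribute at most $2|V|/(n\delta)$ to the mean. It suffices to prove

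$$|V|=O\big(m+m^{4/3}(n\delta)^{2/3}\big). \tag{4.6}$$

Work in the coordinates (4.1). Represent each of the $m$ lines by the point (slope, intercept), and represent each $p\in V$ by the segment joining the points of its two lines. This is a straight-line drawing of a simple graph. No edge passes through a third point, because no third line passes through $p$.

Write $p\sim p'$ if the edges of $p$ and $p'$ cross. This means that the line through $p$ and $p'$ has slope strictly between the two slopes at $p$, and strictly between the two slopes at $p'$. We claim that for all $\theta',\theta''$,

$$\sum_{p\sim p'}T_p(\theta')\,T_{p'}(\theta'')=O(W^2). \tag{4.7}$$

For a given threshold in $(0,W]$, divide the fill into finitely many parcels that move without splitting. A *chain* is the path of one parcel over a maximal interval in which it stays on non-flat curves. The *mass* of the chain is the size of the parcel. Parcels always move to the line of smaller slope, so chains are concave. The chains with a corner at a straight vertex $p$ have total mass $T_p$.

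A chain begins at the start of the quadrant, when its curve begins to rise, or at a mixed vertex. By Lemma 4.2, all chains together have mass at most $6W$.

Take a chain $\Gamma$ for $\theta'$ and a chain $\Gamma'$ for $\theta''$. Suppose $p\sim p'$, with $p$ a corner of $\Gamma$ and $p'$ a corner of $\Gamma'$. The line $pp'$ lies strictly above $\Gamma$ except at $p$, and strictly above $\Gamma'$ except at $p'$. So $pp'$ is an edge of the upper hull of $\Gamma\cup\Gamma'$. Different such pairs give edges whose $t$-ranges have disjoint interiors. At most eight of these ranges contain the abscissa of an endpoint of either chain.

Over each remaining range, both chains are defined and $\Gamma-\Gamma'$ changes sign. At its last zero in the range, $\Gamma$ and $\Gamma'$ leave a common point along different lines $i$ and $j$. Charge the pair $(p,p')$ to $(i,j)$. Since two lines meet only once, the chains $\Gamma,\Gamma'$ charge $(i,j)$ at most once.

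Just after the intersection of lines $i$ and $j$, the chains for $\theta'$ on line $i$ have mass at most $w_i$, and the chains for $\theta''$ on line $j$ have mass at most $w_j$. Sum over all pairs of chains, weighted by the product of their masses. The left side of (4.7) is at most $8(6W)^2+\sum_{i,j}w_iw_j=O(W^2)$, as claimed.

The functions $T_p$ for $p\in V$ are supported in a common interval of length $\delta+4/n\le5\delta$. Integrate (4.7) over this interval in both variables and apply (4.2). The drawing has $O(n^4\delta^2W^2)=O(m^2(n\delta)^2)$ crossings. The crossing lemma now gives (4.6). ∎

### 4.3 Cost Analysis.

All results in this subsection concern $n$ distinct points in the Euclidean plane.

**Theorem 4.5.** *Algorithm 1 computes all focus sizes, all local depths and the threshold in $O(n^2\log^2n)$ time. Apart from its $n\times n$ arrays, it uses $O(n\log n)$ words.*

*Proof.* Correctness follows from Lemma 3.1 and (3.1). With subtree sizes stored in the search tree, step 1 takes $O(n\log n)$ time for each $x$.

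In step 2, a heap stores the next direction at which each adjacent pair in each list must swap. Two points have equal values of $f_i$ at exactly two opposite directions, and they change order at both. If several points have equal values at once, adjacent swaps reverse their block, with each pair swapping once. The lists remain sorted throughout. Each list makes $n(n-1)$ swaps, and the list for $f_0$ produces each ordered pair $(x,y)$ once in step 3.

For each two of the lists for $f_1,f_2,f_3$, represent a point by its two positions. Store these pairs in a fixed binary tree on the first position, with a balanced search tree on the second position at every node. This takes $O(n\log n)$ words and supports updates and rectangle counts in $O(\log^2n)$ time. A swap causes $O(1)$ updates. Evaluating (3.1) takes $O(1)$ binary searches and rectangle counts. Step 4 takes $O(n^2)$ time. ∎

**Lemma 4.6.** *One call of Algorithm 2 takes $O((m+E(\theta))\log^3n)$ time and uses $O(m)$ words.*

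*Proof.* Put the curves at the leaves of a fixed balanced tree. Each node stores its *winner*, the highest low curve in its subtree. It also stores the next angle at which the winners of its children cross. A second tree does the same for the lowest high curve. A heap holds these angles, together with the next crossings of the current curve with the two root winners.

Each vertex of the level changes $O(1)$ marks, and we then recompute the paths above the affected leaves. When a stored crossing is reached, we update winners upward for as long as they change. Each update of a node takes $O(\log n)$ time.

Let $k_\nu$ be the number of leaves below a node $\nu$ plus the number of mark changes at those leaves. The winners at $\nu$ trace the envelope of at most $k_\nu$ pieces of curves. The winner therefore changes $O(k_\nu\log n)$ times. Finally, $\sum_\nu k_\nu=O((m+E(\theta))\log n)$. Sorting the curves and the query angles fits within the same bound. ∎

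**Theorem 4.7.** *Algorithms 1 and 2 compute the exact strong ties and communities deterministically.*

*(a) If (H) holds, they take $n^{2+o(1)}$ time on every input. This holds for the threshold $\tau$ and for any other given threshold.*

*(b) Let $0<\gamma\le1$, and replace $\tau$ by a uniformly random threshold in $[\tau,(1+\gamma)\tau]$. Without assuming (H), they take $O(\gamma^{-1}n^2\log^5n)$ expected time on every input.*

*Proof.* Correctness is (3.3). There are $4n$ calls of Algorithm 2, each with $2(n-1)\le m\le2n\ln n$.

For (a), Lemmas 4.2 and 4.3 together with (H) give $\sum_pT_p(\theta)\le n^{o(1)}$, uniformly in $\theta$ and the input. Then (4.3) gives $E(\theta)\le n^{1+o(1)}$ for every $\theta$. Apply Lemma 4.6 and Theorem 4.5.

For (b), the scaled threshold is uniform on an interval of length at least $\gamma/3$, by (2.2). By (3.4), each of the $O(m^2)$ vertices lies on the level with probability at most $6/(\gamma n)$. The expected value of $E$ is therefore $O(\gamma^{-1}n\log^2n)$, and Lemma 4.6 applies again. ∎

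**Theorem 4.8.** *For every fixed $\varepsilon>0$, Algorithms 1 and 3 compute the strong ties and communities at the threshold $\tau$ in $O(n^{11/5+\varepsilon})$ expected time. The output is always exact, and (H) is not assumed.*

*Proof.* The decisions in step 2 are correct by (3.3), because $\theta^-\le\theta\le\theta^+$. By continuity, a curve that is never middle in a slab stays below the strip or stays above it. So step 4 evaluates (3.2) exactly for each undecided point.

The curves strictly between the two levels have total weight at most $\theta^+-\theta^-\le2\delta$. Hence $O(b)$ curves are middle at any angle. Each vertex of either level changes the list of middle curves by $O(1)$ entries. Each slab therefore records $O(b)$ curves. The weight that stays below the strip is the low weight at the start of the slab, less the weight of the recorded curves that were low there. It takes $O(b)$ time to find.

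By Lemma 4.4, the two levels have $O(n^{6/5}\log^{4/3}n)$ vertices in expectation. Lemma 4.6 bounds the cost of tracing them. The number $R$ of slabs has expectation $O(n^{4/5}\log^{4/3}n)$.

In step 4 we use the unperturbed regions. A point $z$ lies in $K_{xy}$ exactly when

$$\langle z,\ 2y/|y|^2\rangle\le1\quad\text{and}\quad|z|\le|y|. \tag{4.8}$$

For $K^\circ_{xy}$ the first inequality is strict. This is a halfplane query with a key limit. Suppose slab $r$ has $n_r$ undecided points. By (2.3) and Hölder's inequality, step 4 costs

$$O\Big(n^{\varepsilon/2}\sum_{r=1}^R\big((n_rb)^{2/3}+n_r+b\big)\Big)=O\Big(n^{\varepsilon/2}\big((nb)^{2/3}R^{1/3}+n+Rb\big)\Big).$$

Since $b=O(n^{2/5})$, Jensen's inequality bounds the expectation by $O(n^{6/5+\varepsilon})$. Summing over the $4n$ calls proves the theorem. ∎

**Corollary 4.9.** *There is a constant $C$ such that, for $M\ge Cn\log n$, Algorithms 1 and 2 move $O(n^2)$ words. For every $M$ with $C\le M=o(n^2)$, the strong ties can be computed while moving $o(n^3/\sqrt M)$ words in expectation. Neither statement assumes (H).*

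*Proof.* If $M\ge Cn\log n$, the coordinates and the working structures of Theorem 4.5 and Lemma 4.6 fit in fast memory. The only other data are $O(1)$ arrays of size $n\times n$, and each of their entries is accessed $O(1)$ times. This gives $O(n^2)$ words, which is $o(n^3/\sqrt M)$ when $M=o(n^2)$.

For smaller $M$, use Algorithm 3. Each operation moves $O(1)$ words, for $O(n^{11/5+\varepsilon})$ words in expectation. In this range $n^3/\sqrt M=\Omega(n^{5/2}/\sqrt{\log n})$. ∎

The $O(n^2)$ bound matches Proposition 4.1. The corollary is consistent with the lower bound in [8], which concerns algorithms that evaluate the triplet terms individually.

## 5 Shared-Memory Parallel Algorithms.

The calls of Algorithm 2 are independent of one another. The rotation in Algorithm 1 can be started at any direction. Both algorithms can therefore be divided statically among threads.

**Corollary 5.1.** *For planar input and $P\le n$ threads, the focus sizes, local depths and threshold can be computed in $O(n^2\log^2n/P)$ time. If (H) holds, the strong ties can be computed in $n^{2+o(1)}/P$ time. No concurrent writes are needed.*

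*Proof.* Divide step 1 of Algorithm 1, and the calls of Algorithm 2, by the point $x$. The bound in the proof of Theorem 4.7(a) holds for each call separately.

For the rotation, list the $O(n^2)$ swaps of all four lists and sort them by direction with a parallel sorting network. Give each thread a consecutive run of $O(n^2/P)$ swaps. In $O(n\log^2n)$ time, a thread builds private lists and trees for the orders just after its first direction. It then performs the swaps at directions strictly between its first and last, all of which belong to its run.

Formula (3.1) does not depend on the order of equal values. So the thread can evaluate it for every swap of the $f_0$ list in its run, including those at the two end directions. Each $h_{xy}$ is updated by one thread. The remaining sums are row sums and one reduction. ∎

## 6 Conclusion.

For points in the plane, the exact community structure of PaLD does not require a cubic computation. Focus sizes and local depths take $O(n^2\log^2n)$ time, and strong ties take $O(n^{11/5+\varepsilon})$ expected time. Under Gu's announced bound on halving lines, strong ties take $n^{2+o(1)}$ time, which matches the worst-case size of the output. Both near-quadratic bounds rest on the fixed angle at which the bisector of a pair meets the boundary of its focus.

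The analysis uses exact real arithmetic, and we have not implemented the algorithms. We do not know whether all cohesion values in the plane, or the strong ties in three dimensions, can be computed in almost quadratic time. Our results make no claim about arbitrary dissimilarities.

## References

[1] M. Ajtai, V. Chvátal, M. Newborn and E. Szemerédi. Crossing-free subgraphs. *Ann. Discrete Math.* 12 (1982), 9–12.

[2] J. D. Baron, R. W. R. Darling, J. L. Davis and R. Pettit. Partitioned K-nearest neighbor local depth for scalable comparison-based learning. arXiv:2108.08864, 2021.

[3] J. Basch, L. J. Guibas and J. Hershberger. Data structures for mobile data. *J. Algorithms* 31 (1999), 1–28.

[4] K. S. Berenhaut, K. E. Moore and R. L. Melvin. A social perspective on perceived distances reveals deep community structure. *Proc. Natl. Acad. Sci. USA* 119 (2022).

[5] D. Bremner and R. Shahsavarifar. Computing the planar β-skeleton depth. arXiv:1803.05970, 2018.

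[6] T. M. Chan. Remarks on k-level algorithms in the plane. Manuscript, 1999.

[7] T. M. Chan and D. W. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. *Proc. SODA* (2022), 190–210.

[8] A. Devarakonda and G. Ballard. Sequential and shared-memory parallel algorithms for partitioned local depths. arXiv:2307.16652, 2023.

[9] T. K. Dey. Improved bounds for planar k-sets and related problems. *Discrete Comput. Geom.* 19 (1998), 373–382.

[10] H. Edelsbrunner and E. P. Mücke. Simulation of simplicity: a technique to cope with degenerate cases in geometric algorithms. *ACM Trans. Graph.* 9 (1990), 66–104.

[11] H. Edelsbrunner and E. Welzl. Constructing belts in two-dimensional arrangements with applications. *SIAM J. Comput.* 15 (1986), 271–284.

[12] J. D. Foley and J. T. Lee. Online partitioned local depth for semi-supervised applications. arXiv:2512.15436, 2025.

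[13] J. E. Goodman and R. Pollack. On the combinatorial classification of nondegenerate configurations in the plane. *J. Combin. Theory Ser. A* 29 (1980), 220–235.

[14] Gu. Almost-linear upper bounds for halving lines and planar k-sets. Preprint, 2026.

[15] L. Lovász. On the number of halving lines. *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.* 14 (1971), 107–108.

[16] J. Matoušek. Range searching with efficient hierarchical cuttings. *Discrete Comput. Geom.* 10 (1993), 157–182.

[17] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[18] M. Sharir and P. K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications.* Cambridge University Press, 1995.

[19] P. Uznański. Faster min–max matrix multiplication. arXiv:2612.21213, 2026.

[20] A. C. Yao. On constructing minimum spanning trees in k-dimensional spaces and related problems. *SIAM J. Comput.* 11 (1982), 721–736.

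[21] *A polynomial lower bound for halving pseudolines.* arXiv:2612.34200, 2026.

## A The Full Cohesion Matrix.

When the numerical cohesion values are needed, range searching can be applied directly.

**Proposition A.1.** *Fix $q\ge2$ and $\varepsilon>0$. The cohesion matrix of $n$ distinct points in $\mathbb R^q$ can be computed exactly in $O(n^{3-2/(q+1)+\varepsilon})$ time. In the plane this is $O(n^{7/3+\varepsilon})$.*

*Proof.* Move $x$ to the origin. Condition (4.8) holds in every dimension. For fixed $y$, it is a halfspace query on the points $z$, with a limit on the key $|z|$. So two batches, one closed and one open, give $h_{xy}$ for all $y$. Repeating this for every $x$ gives all $u_{xy}$.

For fixed $z\ne x$, the same condition is a halfspace query on the points $2y/|y|^2$, with a limit on the key $|y|$. Two batches with weights $1/(2(n-1)u_{xy})$ give $c_{xz}$ for all $z\ne x$, and $c_{xx}$ is a direct sum. There are $4n$ batches, and by (2.3) each takes $O(n^{2q/(q+1)+\varepsilon})$ time. ∎
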